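# Safe Policy Improvement by Constant-Factor Approximation of Robust Baseline Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a new policy and a baseline are compared in the same inaccurate model, many of the model's errors cancel. Minimizing the robust baseline regret exploits all of this cancellation, but it is NP-hard. We show that the cancellation can be exploited in polynomial time, up to a factor independent of the numbers of states and actions. The *width* of a policy is the range of its improvement over the baseline across the admissible models. For discounted MDPs with $\ell_1$ error bounds, we compute a safe stationary policy that trails every stationary policy by at most a constant times that policy's width, plus any prescribed tolerance. The constant depends only on the discount factor, and the exact solution corresponds to the constant one. The proof rests on a converse of the simulation lemma. When the possible successors of each transition are known, no such factor is achievable with stationary policies unless P = NP. For every fixed horizon we recover it with history-dependent policies, using a Grothendieck inequality for pairs of Markov policies. The exponent of that algorithm's running time is of optimal order under the Exponential Time Hypothesis.

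## 1 Introduction

An organization that considers replacing its current policy usually has a simulator of its system and some knowledge of where the simulator may be wrong. It wants a *safe* policy, one that does no worse than the current one in any system consistent with this knowledge. Such a policy can exist even when neither return can be predicted well, because an error that affects both policies equally does not affect their comparison.

Petrik, Chow and Ghavamzadeh (2016) turned this observation into an optimization problem: maximize the worst-case *difference* between the two returns. They showed that its solution can be arbitrarily better than that of the standard robust method, and that the problem is NP-hard. They left two questions open. Are there approximate algorithms with tighter guarantees? Which uncertainty sets make the problem tractable?

Existing methods give up safety, cancellation, or efficiency. The standard method bounds the two returns separately. The heuristic of Petrik et al. can be unsafe. Baseline bootstrapping (Laroche et al., 2019) is safe up to an additive loss. The guarantees for model-based relative pessimism (Bhardwaj et al., 2023) concern a solution of the max-min problem itself. Engelen et al. (2026) show that comparing two given policies is easy when they share no uncertain transition, and coNP-hard in general. Song and Marrero (2026) derive computable bounds that account for shared uncertainty in a related verification problem. To our knowledge, no efficient safe method was known to lose only a size-independent multiple of the uncertainty that remains *after* cancellation.

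Our analysis starts from the simulation lemma (Kearns and Singh, 2002), whose worst-case form was made tight by Lobel and Parr (2024). Differences of occupancy measures are known to matter in policy comparison (Narang et al., 2024). We need a bound that is tight on every instance, and this requires a second-order term.

Our main contribution is an answer to both questions in terms of multiplicative approximation. Section 3 treats the original model with arbitrary $\ell_1$ errors. We characterize the uncertainty that survives cancellation and obtain a constant-factor algorithm based on linear programming. Section 4 treats uncertainty sets with known support. There, memory is computationally necessary, and a semidefinite program gives a constant factor at every fixed horizon. Section 5 compares these guarantees with standard methods on an example.

## 2 Preliminaries

We consider a finite MDP with states $\mathcal X$, state-action pairs $\mathcal Z$, known rewards $r\in[-1,1]^{\mathcal Z}$, initial distribution $p_0$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Let $H=1/(1-\gamma)$, and let $\Pi_R$ be the set of randomized stationary policies. The baseline $\pi_B\in\Pi_R$ may be randomized. All inputs are rational, and $O(\cdot)$ hides absolute constants.

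The true transition function $P^\star$ belongs to a compact uncertainty set $\Xi$. In Section 3 we use the set of Petrik et al.

**Assumption 1.** For a given model $\widehat P$ and error function $e\ge0$, the set $\Xi$ consists of all transition functions $\xi$ with $\|\xi(\cdot|z)-\widehat P(\cdot|z)\|_1\le e(z)$ for every $z\in\mathcal Z$.

Write $\rho(\pi,\xi)$ for the return of $\pi$ in the model $\xi$. The *improvement*, *guaranteed improvement* and *width* of $\pi$ are
$$\Delta(\pi,\xi)=\rho(\pi,\xi)-\rho(\pi_B,\xi),\qquad \zeta(\pi)=\min_{\xi\in\Xi}\Delta(\pi,\xi),\qquad w(\pi)=\max_{\xi\in\Xi}\Delta(\pi,\xi)-\zeta(\pi).$$
A policy is *safe* if $\zeta(\pi)\ge0$. The robust baseline regret problem asks for $\zeta^\star=\max_{\pi\in\Pi_R}\zeta(\pi)$ and a maximizer.

We view a transition function as a $\mathcal Z\times\mathcal X$ matrix. We view $\pi\in\Pi_R$ as the $\mathcal X\times\mathcal Z$ matrix whose row $x$ has the entry $\pi(a|x)$ at $(x,a)$. Row $x$ of a matrix $M$ is $M(x)$, and $\delta_x$ is a unit column vector.

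## 3 Approximate Robust Policy Improvement

The width measures how much the uncertainty set leaves undetermined about the benefit of a policy. We use it as the unit of approximation error.

**Definition 2.** A policy $\hat\pi$ and a number $\hat\zeta$ form a *$(C,\epsilon)$-approximate solution* if $0\le\hat\zeta\le\zeta(\hat\pi)$ and
$$\hat\zeta\ \ge\ \zeta(\pi)-(C-1)\,w(\pi)-\epsilon\qquad\text{for all }\pi\in\Pi_R.$$

Safety is not relaxed in this definition. A stationary $(1,0)$-approximate solution is exactly a solution of the original problem.

### 3.1 Performance Bound

Let $\Phi(\pi)=\max_{\pi'}\rho(\pi',P^\star)-\rho(\pi,P^\star)$ be the true performance loss.

**Proposition 3.** Every $(C,\epsilon)$-approximate solution is safe and satisfies
$$\Phi(\hat\pi)\le\min_{\pi\in\Pi_R}\{\Phi(\pi)+C\,w(\pi)\}+\epsilon .$$

*Proof.* Combine Definition 2 with $\Delta(\hat\pi,P^\star)\ge\hat\zeta$ and $\zeta(\pi)\ge\Delta(\pi,P^\star)-w(\pi)$. ∎

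The bound of Petrik et al. charges for all errors along the trajectories of the optimal and baseline policies. Proposition 3 charges nothing for errors that cancel, whatever the reason for the cancellation.

### 3.2 A Two-Sided Simulation Lemma

Define
$$\eta(z)=\gamma\min\{1,e(z)/2\},\qquad L=1+H\max_z\eta(z),\qquad \|\mu\|_\eta=\sum_z\eta(z)|\mu(z)|.$$
We always have $L\le H$. We have $L\le3/2$ whenever the classical loss bound $2\gamma H^2\|e\|_\infty$ is below the trivial bound $2H$.

Our reference model mixes the simulator with a restart:
$$P(\cdot|z)=(1-q(z))\widehat P(\cdot|z)+q(z)p_0,\qquad q(z)=\frac{\eta(z)}{\gamma L}.$$
It belongs to $\Xi$. For $\pi\in\Pi_R$ let
$$G_\pi=(I-\gamma\pi P)^{-1}\pi,\qquad d_\pi=p_0^\top G_\pi,\qquad N_\pi=G_\pi-\mathbf 1d_\pi,\qquad u_\pi=N_\pi r .$$
Thus $d_\pi$ is the occupancy measure, $N_\pi(x)$ is the change in occupancy caused by starting at $x$, and $u_\pi$ is the centered value function. The subscript $B$ refers to $\pi_B$. Put $m=\|d_B\|_\eta$ and $\sigma=\|u_B\|_\infty$, and define
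$$\alpha(\pi)=\sum_z\eta(z)\max_x\big|d_\pi(z)u_\pi(x)-d_B(z)u_B(x)\big|,$$
$$\beta(\pi)=m\sigma\max_x\|N_\pi(x)-N_B(x)\|_\eta,\qquad W(\pi)=16L\,\alpha(\pi)+256L^2\beta(\pi).$$
The term $\alpha$ measures the effect of one error on the comparison. The term $\beta$ measures the effect of two consecutive errors.

**Theorem 4.** Under Assumption 1, every $\pi\in\Pi_R$ satisfies
$$\max_{\xi\in\Xi}|\Delta(\pi,\xi)-\Delta(\pi,P)|\le W(\pi).$$
Conversely, $\alpha(\pi)=O(L\,w(\pi))$ and $\beta(\pi)=O(L^2w(\pi))$. Hence
$$w(\pi)/2\le W(\pi)\le O(L^4)\,w(\pi).$$

The proof is in Appendix A. In particular, if single errors and pairs of errors cancel, then all errors cancel. The converse uses the fact that an $\ell_1$ ball lets nature send the process to any state, and so test the two policies there.

### 3.3 Approximate Algorithm

The lower bound $\Delta(\pi,P)-W(\pi)$ is not concave in the policy or in its occupancy measure. However, a small $\alpha(\pi)$ forces $d_\pi\approx\lambda d_B$ and $\lambda u_\pi\approx u_B$ for a single scalar $\lambda$. Once we guess $\lambda$ and the return of $\pi$, we can replace the remaining conditions by bounds on Bellman residuals. These are convex constraints on each state separately.

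For parameters $\lambda>0$, $c\in\mathbb R$ and $\tau\in(0,1]$, let $\mathcal K_x$ be the set of action distributions $p$ at $x$, viewed as row vectors on $\mathcal Z$, such that
$$|\lambda pr-c+\gamma pPu_B-u_B(x)|\le\tau\sigma,\tag{1}$$
$$\|p-(1-\gamma)\lambda d_B+\gamma pPN_B-N_B(x)\|_\eta\le\tau.\tag{2}$$
Consider the problem
$$\max_{\pi\in\Pi_R}\ d_\pi r\quad\text{subject to}\quad \pi(x)\in\mathcal K_x\ \ \forall x,\qquad\|d_\pi-\lambda d_B\|_\eta\le\tau\lambda m.\tag{3}$$

If some $\mathcal K_x$ is empty, (3) is infeasible. Otherwise it is a linear program of polynomial size in the occupancy measure $d$. We impose the usual flow equations and multiply (1) and (2) by $\sum_ad(x,a)$. We recover the policy by normalizing $d(x,\cdot)$, taking any element of $\mathcal K_x$ at unvisited states.

**Algorithm 1.** *Input:* the MDP, $e$, $\pi_B$ and $\epsilon>0$. Set $\epsilon_0=\epsilon/(1200HL^2)$.

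1. Start a list with the pair $(\pi_B,0)$.
2. By robust value iteration (Iyengar, 2005; Nilim and El Ghaoui, 2005), add a pair $(\pi_R,\zeta_R)$ with
$$\max_{\pi}\min_\xi\rho(\pi,\xi)-\frac\epsilon2\ \le\ \zeta_R+\max_\xi\rho(\pi_B,\xi)\ \le\ \min_\xi\rho(\pi_R,\xi).$$
3. Loop over all $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau m\sigma\ge\epsilon_0$, all multiples $\lambda$ of $\tau\sigma/(40H)$ in $(0,H/m]$, and all multiples $c$ of $\tau\sigma/10$ in $[-\lambda,\lambda]$. Whenever (3) has a solution $\pi'$, add $(\pi',\Delta(\pi',P)-W(\pi'))$.
4. Return the pair with the largest second entry.

**Theorem 5.** Under Assumption 1, Algorithm 1 returns a stationary $(C,\epsilon)$-approximate solution with $C=O(HL^4)$. Its running time is polynomial in the input length, $H$ and $1/\epsilon$.

The proof is in Appendix B. The factor is $O(H)$ when $L$ is bounded and $O(H^5)$ for arbitrary errors. It does not depend on the size of the MDP or on how unevenly the errors are spread.

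### 3.4 Computational Complexity

Some constant factor is unavoidable. The following short argument uses Max-Cut, as Song and Marrero (2026) do for their verification problem.

**Proposition 6.** For some absolute $c_0>0$, computing a $(1+c_0,c_0)$-approximate solution under Assumption 1 is NP-hard, even for $\gamma=1/2$.

*Proof.* Given a graph, start at a uniformly random edge state $y_{\{u,v\}}$. It nominally moves to $x_{uv}$ or $x_{vu}$ with equal probability. At $x_{uv}$ the baseline moves to the vertex state $y_u$, while a second action earns $1$ and moves to $y_v$. Each $y_u$ nominally moves to the absorbing states $\top$ and $\bot$ with equal probability. The state $\top$ earns $1$ per step, and all other rewards are zero. Set $e=1$ at edge and vertex states and $e=0$ elsewhere.

In every model, all values lie in $[0,2]$, and those of vertex states lie in $[0,1]$. The policy $\pi^\circ$ that always takes the second action is therefore optimal in every model, from every state.

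Let $\varphi_u$ be the baseline's value at $y_u$. At $x_{uv}$, the value of $\pi^\circ$ exceeds the baseline's by at least $1-|\varphi_u-\varphi_v|/2$. Each edge state keeps mass at least $1/2$ on its nominal successors. By convexity in $\varphi$, it follows that $\zeta^\star\ge1/4-\mathrm{cut}/8$, where $\mathrm{cut}$ is the largest fraction of edges in a cut. Nature attains equality by sending vertex states to $\top$ or $\bot$ according to a maximum cut. At each edge state it moves to $\bot$ the mass of the successor with the larger improvement.

Since $w(\pi^\circ)\le2$, the number $\hat\zeta$ determines $\mathrm{cut}\ge1/2$ to within $24c_0$. For small $c_0$ this is NP-hard (Håstad, 2001). ∎

## 4 Uncertainty Sets with Known Support

Often the possible successors of each transition are known. Nature can then no longer move the process to an arbitrary state, and errors can cancel in many more ways. We study this case for a finite horizon.

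In this section, the states are partitioned into stages $1,\dots,H$. The process starts in stage $1$, advances one stage per step, and stops after stage $H$. Any discounting is absorbed into the rewards. The policies in $\Pi_R$ are now the Markov policies.

**Assumption 7.** The input includes a model $\widehat P$, a number $\kappa\ge1$, and matrices $F_i=\delta_{z_i}g_i^\top$ for $i\in\mathcal I$. Each $g_i$ sums to zero and is supported on the stage after that of $z_i$. With $\mathcal B(t)=\{\widehat P+\sum_i\theta_iF_i:\|\theta\|_\infty\le t\}$, we have
$$\mathcal B(1/\kappa)\subseteq\Xi\subseteq\mathcal B(1).$$

This covers the following convex rectangular sets.

- If each uncertain transition has two successors, the assumption holds with $\kappa=1$ and $\widehat P$ the midpoint.
- If each has at most $k$ successors, John's theorem gives a center and a $\kappa$ depending only on $k$.
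- Interval sets $|\xi(x|z)-\widehat P(x|z)|\le b(x)$, with $b=b_z\le\widehat P(\cdot|z)$, have $\kappa=2$ for any number of successors. The generators are $b(x)(\delta_x-b/\|b\|_1)$.

### 4.1 Policy Class

Petrik et al. showed that safe improvement may require randomization. With known support, efficient approximation also requires memory, even though the competitors are Markov.

**Theorem 8.** Let $H=5$ and let each uncertain transition have two successors. Unless P = NP, no algorithm returns a *Markov* $(C,\epsilon)$-approximate solution in time polynomial in the input length and $1/\epsilon$. This holds for every finite $C$, even one that depends on the instance.

### 4.2 Computational Complexity

Memory does not remove the dependence on the horizon. Let $n$ be the input length.

**Theorem 9.** Let each uncertain transition have two successors, and allow history-dependent solutions and any finite $C$. Unless P = NP, no algorithm returns a $(C,\epsilon)$-approximate solution in time polynomial in $n$ and $1/\epsilon$. Under the Exponential Time Hypothesis (ETH), none does so in time $f(H)(n/\epsilon)^{o(H)}$ for a computable $f$.

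Both theorems are proved in Appendix C.

### 4.3 Approximate Algorithm

For any history-dependent policy, the improvement is a polynomial
$$f_\pi(\theta)=\Delta\Big(\pi,\widehat P+\sum_i\theta_iF_i\Big)=\sum_{\omega=(i_1,\dots,i_k)}c_\omega(\pi)\,\theta_{i_1}\cdots\theta_{i_k}.$$
The sum is over *words*, meaning sequences of indices whose pairs $z_i$ lie in strictly increasing stages. The empty word is included.

We strengthen nature by letting it replace each scalar $\theta_i$ with a matrix $\Theta_i$. Define
$$f_\pi(\Theta)=\sum_\omega c_\omega(\pi)\Theta_{i_k}\cdots\Theta_{i_1},\qquad \underline\zeta_t(\pi)=\inf\big\{\langle a,f_\pi(\Theta)a\rangle:\|a\|=1,\ \|\Theta_i\|_{\rm op}\le t\big\},$$
where the dimension is arbitrary. Scalars are a special case, so $\underline\zeta_t(\pi)$ is a lower bound on the improvement throughout $\mathcal B(t)$.

Relaxations of this kind are familiar from robust control (Packard and Doyle, 1993) and from completely bounded norms (Gribling and Laurent, 2019). For general cubic polynomials their gap grows with the number of variables. The difference of two Markov policies has more structure: its coefficients are products of $2\times2$ matrices along a path.

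**Lemma 10.** Let $\mathcal I_1,\dots,\mathcal I_k$ be disjoint finite sets, and let
$$\phi(\theta)=\sum_{i_1\in\mathcal I_1,\dots,i_k\in\mathcal I_k}p_{i_1}M_{i_1i_2}\cdots M_{i_{k-1}i_k}q_{i_k}\ \theta_{i_1}\cdots\theta_{i_k},$$
with $p_i\in\mathbb R^{1\times2}$, $M_{ij}\in\mathbb R^{2\times2}$ and $q_i\in\mathbb R^2$. For all contractions $\Theta_i$,
$$\|\phi(\Theta)\|_{\rm op}\le3^{k-1}\max_{\|\theta\|_\infty\le1}|\phi(\theta)|.$$

The proof applies Grothendieck's inequality one stage at a time. It is in the spirit of the multilinear extensions of Tonge (1978) and Blei (1979).

**Algorithm 2.** *Input:* the instance, $t\in(0,1]$ and $\epsilon>0$. Compute a history-dependent policy $\hat\pi$ and a number $\hat\zeta$ with
$$\max_\pi\underline\zeta_t(\pi)-\epsilon\le\hat\zeta\le\underline\zeta_t(\hat\pi),$$
where the maximum is over all history-dependent policies. Return this pair if $\hat\zeta>0$, and $(\pi_B,0)$ otherwise.

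**Theorem 11.** Under Assumption 7, Algorithm 2 runs in time $n^{O(H)}\operatorname{poly}(\log(1/\epsilon))$. Moreover:

1. For $t=1$, it returns a $((1+3\kappa)^H,\epsilon)$-approximate solution.
2. For $t=1/(5\kappa H)$, its policy improves on the baseline by at least $\max\{0,\zeta^\star-\epsilon\}$ in every model of $\widehat P+t(\Xi-\widehat P)$.
3. For a Markov policy $\pi$, $\underline\zeta_t(\pi)$ is the value of a semidefinite program with a matrix variable of order $2|\mathcal I|+1$. For $t=1/(5\kappa H)$, this value is at least $\zeta(\pi)$.

The proofs are in Appendix D. Part 2 is a tightness factor in the sense of Ben-Tal and Nemirovski (2002): with errors smaller by a factor $O(\kappa H)$, the algorithm matches the exact optimum. Part 3 gives the same factor for certifying a given policy, with a program of polynomial size at any horizon.

## 5 Standard Policy Improvement Methods

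The following example separates Theorem 5 from the methods considered by Petrik et al.

**Example 12.** Let $\gamma=1/2$ and $0<g<t\le1/2$. The process starts at $x_1$ or $x_2$ with equal probability. The baseline moves from $x_i$ to $y_i$. A second action, *swap*, earns $g$ and moves from $x_i$ to $y_{3-i}$. Each $y_i$ nominally moves to the absorbing states $\top$ and $\bot$ with equal probability, with error $e=2t$. The state $\top$ earns $1$ per step. All other rewards and errors are zero.

Let $\pi$ swap at both states, and let $D$ be its value function minus the baseline's in some $\xi\in\Xi$. Then $|D(y_i)|\le t\|D\|_\infty/2$ and $|D(x_i)|\le g+t+\|D\|_\infty/2$, so $\|D\|_\infty\le4t$. Since $\Delta(\pi,\xi)=g+(D(y_1)+D(y_2))/4$, we get
$$\zeta(\pi)\ge g-t^2,\qquad w(\pi)\le2t^2.$$
Algorithm 1 therefore certifies an improvement of $g-O(t^2)-\epsilon$.

*Solving the robust MDP.* Every policy has worst-case return at most $1/4+g-t/2$, and the baseline has best-case return at least $1/4+t/2$. The standard method thus returns the baseline. Taking $g=t/2$, $\epsilon=t/4$ and $t\to0$ shows that it achieves no constant factor.

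*Solving the simulator, or ignoring the baseline's errors.* Both methods return $\pi$. Suppose nature moves mass $t$ to $x_1$, taking it from $\bot$ at $y_1$ and from $\top$ at $y_2$. Then $\Delta(\pi,\xi)=(g-t^2/8)/(1-t/4)$, so $\pi$ is unsafe for $g<t^2/8$.

The swap therefore becomes safe at a gain of order $t^2$. Algorithm 1 finds an improvement at this scale, while the standard method needs a gain of order $t$.

## 6 Conclusion

We showed that robust baseline regret can be approximated within a factor independent of the size of the MDP, without relaxing safety. For $\ell_1$ balls, linear programs and stationary policies suffice. With known support, history-dependent policies are necessary unless P = NP, and they suffice at every fixed horizon.

The guarantees are informative when a policy's gain is large compared with its width. We have not optimized the constants or evaluated the algorithms empirically. Two questions remain: **1)** the best dependence of the factor on the horizon, and **2)** whether Theorem 11 extends to known-support models in which an uncertain transition can be visited repeatedly.

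## References

- A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.
- R. Blei. Multidimensional extensions of the Grothendieck inequality and applications. *Ark. Mat.*, 1979.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- K. Engelen, S. Junges, G. A. Pérez and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
- S. Gribling and M. Laurent. Semidefinite programming formulations for the completely bounded norm of a tensor. Preprint, 2019.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
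- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- R. Laroche, P. Trichelair and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *RLC*, 2024.
- A. Narang, A. Wagenmaker, L. Ratliff and K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. *NeurIPS*, 2024.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- A. Packard and J. Doyle. The complex structured singular value. *Automatica*, 1993.
- M. Petrik, Y. Chow and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.
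- Z. H. Song and W. Marrero. Flexible near-optimal policies under model uncertainty. arXiv:2611.38300, 2026.
- A. Tonge. The von Neumann inequality for polynomials in several Hilbert–Schmidt operators. *J. London Math. Soc.*, 1978.
- B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

## A Proof of Theorem 4

**Upper bound.** Fix $\xi\in\Xi$ and let $E=\gamma(\xi-P)$. Then $E\mathbf1=0$ and $\|E(z)\|_1\le4\eta(z)$. Define
$$G_\pi^\xi=(I-\gamma\pi\xi)^{-1}\pi,\qquad T_\pi=E+EG^\xi_\pi E.$$
The standard resolvent identities $G^\xi_\pi=G_\pi+G_\pi EG^\xi_\pi=G_\pi+G^\xi_\pi EG_\pi$ give
$$G^\xi_\pi=G_\pi+G_\pi T_\pi G_\pi,\qquad T_\pi=E+EG_\pi T_\pi=E+T_\pi G_\pi E.\tag{4}$$
The rows of $G^\xi_\pi$ are nonnegative and sum to $H$. Hence
$$T_\pi\mathbf1=0,\qquad\|T_\pi(z)\|_1\le4\eta(z)(1+4H\max\eta)\le16L\eta(z).$$
It follows that
$$\rho(\pi,\xi)-\rho(\pi,P)=d_\pi T_\pi u_\pi,\qquad|\rho(\pi_B,\xi)-\rho(\pi_B,P)|\le16Lm\sigma.\tag{5}$$

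By (4),
$$T_\pi G_\pi T_B=T_\pi G_\pi E(I+G_BT_B)=(T_\pi-E)(I+G_BT_B)=T_\pi+T_\pi G_BT_B-T_B.$$
Since $T_\pi\mathbf1=0$, this yields $T_\pi-T_B=T_\pi(N_\pi-N_B)T_B$. Therefore
$$\Delta(\pi,\xi)-\Delta(\pi,P)=\big(d_\pi T_\pi u_\pi-d_BT_\pi u_B\big)+d_BT_\pi(N_\pi-N_B)T_Bu_B.$$
The first term is at most $16L\alpha(\pi)$ in absolute value. The second is at most $256L^2\beta(\pi)$, because $\|d_BT_\pi\|_1\le16Lm$ and $|(T_Bu_B)(z)|\le16L\eta(z)\sigma$.

**Converse.** Write $w=w(\pi)$. For $s\in[0,1]^{\mathcal Z}$, let $b_s$ be the column vector with entries $\eta(z)s(z)/(2L)$. Splitting a row vector $\mu$ into its positive and negative parts shows that
$$\|\mu\|_\eta\le4L\max_s|\mu b_s|.\tag{6}$$

Fix $s_1,s_2$ and states $x_1,x_2$. For $t\in[0,1]^2$, define $\xi_t$ by
$$\gamma(\xi_t-P)=\sum_{i=1}^2t_i\,b_{s_i}(\delta_{x_i}-p_0)^\top.$$
Row $z$ of $\xi_t$ equals $(1-q(z))\widehat P(\cdot|z)+q(z)\nu$ for a probability vector $\nu$, so $\xi_t\in\Xi$.

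Let $\mu^\pi_i=d_\pi b_{s_i}$, $v^\pi_i=u_\pi(x_i)$ and $n^\pi_{ij}=N_\pi(x_i)b_{s_j}$. Each $n^\pi_{ij}$ is a difference of two numbers in $[0,(L-1)/(2L)]$, so $|n^\pi_{ij}|<1/2$. With $D_t=\operatorname{diag}(t_1,t_2)$, the matrix $I-n^\pi D_t$ is therefore invertible. Solving (4) for $T_\pi$ and substituting into (5) gives
$$\rho(\pi,\xi_t)-\rho(\pi,P)=(\mu^\pi)^\top D_t(I-n^\pi D_t)^{-1}v^\pi.\tag{7}$$

By Cramer's rule, (7) is a ratio of two polynomials of degree at most one in each $t_i$. Consequently $h(t)=\Delta(\pi,\xi_t)-\Delta(\pi,P)$ equals $R(t)/Q(t)$, where
$$Q(t)=\det(I-n^\pi D_t)\det(I-n^BD_t)$$
and both $R$ and $Q$ have degree at most two in each variable. We have $Q(0)=1$, and the coefficients of $Q$ are $O(1)$.

Since $|h|\le w$ on $[0,1]^2$, we have $|R|=O(w)$ there. All norms on this fixed nine-dimensional space of polynomials are equivalent, so the coefficients of $R$ are $O(w)$. Hence the Taylor coefficients of $t_1$ and $t_1t_2$ in $h$ are $O(w)$, uniformly over $s_1,s_2,x_1,x_2$.

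The coefficient of $t_1$ gives
$$\big|(u_\pi(x)d_\pi-u_B(x)d_B)\,b_s\big|=O(w)\qquad\text{for all }s,x.\tag{8}$$
By (6), $\|u_\pi(x)d_\pi-u_B(x)d_B\|_\eta=O(Lw)$ for every $x$.

Among the planar vectors $(u_\pi(x),u_B(x))$, choose two with the largest absolute determinant, or a longest one if they span at most a line. By Cramer's rule, every other one is a combination of the chosen vectors with coefficients in $[-1,1]$. The maximum over $x$ in the definition of $\alpha$ is thus at most the sum of the terms at the chosen states. This proves $\alpha(\pi)=O(Lw)$.

The coefficient of $t_1t_2$ in (7) is $\mu^\pi_1n^\pi_{12}v^\pi_2+\mu^\pi_2n^\pi_{21}v^\pi_1$. By (8), replacing each $\mu^\pi_iv^\pi_j$ with $\mu^B_iv^B_j$ changes it by $O(w)$. With $J=N_\pi-N_B$, we obtain
$$\big|(d_Bb_{s_1})\,u_B(x_2)\,J(x_1)b_{s_2}+(d_Bb_{s_2})\,u_B(x_1)\,J(x_2)b_{s_1}\big|=O(w).\tag{9}$$

It remains to separate the two summands. Choose $y$ with $|u_B(y)|=\sigma$, and note that $0\le d_Bb_s\le d_Bb_{\mathbf1}=m/(2L)$. Taking $s_1=s_2=\mathbf1$ and $x_1=x_2=y$ gives
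$$\frac{m\sigma}{L}|J(y)b_{\mathbf1}|=O(w).$$
Now keep $s_1=\mathbf1$ and $x_2=y$, and let $s_2=s$ and $x_1=x$ be arbitrary. By the last display, the second summand of (9) is $O(w)$. Hence so is the first, that is, $\frac{m\sigma}{L}|J(x)b_s|=O(w)$. By (6), $\beta(\pi)=O(L^2w)$. ∎

## B Proof of Theorem 5

We use $\|d_\pi\|_\eta\le H$ and $\|u_\pi\|_\infty\le2H$ throughout.

**Running time and safety.** There are logarithmically many values of $\tau$. For each there are at most $40H^2/\epsilon_0$ values of $\lambda$, and for each of those at most $1+20H/\epsilon_0$ values of $c$. The running time is therefore polynomial. By Theorem 4 and step 2, the second entry of each listed pair is a lower bound on the guaranteed improvement of its policy. Hence $0\le\hat\zeta\le\zeta(\hat\pi)$.

**Residual identities.** Evaluate the expressions inside (1) and (2) at $p=\pi(x)$ and stack them over $x$. Since $(I-\gamma\pi P)G_\pi=\pi$ and $(I-\gamma\pi P)\mathbf1=\mathbf1/H$, the results are, respectively,
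$$(I-\gamma\pi P)\big[\lambda u_\pi-u_B+(\lambda\rho(\pi,P)-Hc)\mathbf1\big],\tag{10}$$
$$(I-\gamma\pi P)\big[N_\pi-N_B+\mathbf1(d_\pi-\lambda d_B)\big].\tag{11}$$

**Feasible policies have small $W$.** Let $\pi$ be feasible in (3). The matrix $(I-\gamma\pi P)^{-1}$ is nonnegative with row sums $H$. So the entries of the bracket in (10) are at most $H\tau\sigma$ in absolute value, and the rows of the bracket in (11) have seminorm at most $H\tau$. Subtract their $p_0$-averages and use $p_0^\top N_\pi=p_0^\top N_B=0$. This gives
$$\|\lambda u_\pi-u_B\|_\infty\le2H\tau\sigma,\qquad\beta(\pi)\le2H\tau m\sigma.$$
Moreover,
$$u_\pi(x)d_\pi-u_B(x)d_B=(\lambda u_\pi-u_B)(x)\,\frac{d_\pi}\lambda+u_B(x)\Big(\frac{d_\pi}\lambda-d_B\Big).$$
The last constraint of (3) implies $\|d_\pi/\lambda\|_\eta\le2m$, so $\alpha(\pi)\le5H\tau m\sigma$. Thus
$$W(\pi)\le592HL^2\tau m\sigma.\tag{12}$$

**Comparison with an arbitrary policy.** Now fix any $\pi\in\Pi_R$ and put
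$$\delta=\max\{8(\alpha(\pi)+\beta(\pi)),\ \epsilon_0\}.$$
By Theorem 4, $\delta\le O(L^2w(\pi))+\epsilon_0$.

*Case 1: $m\sigma<\delta$.* By (5), the baseline's return varies by at most $32L\delta$ over $\Xi$. Hence
$$\zeta_R\ge\zeta(\pi)-32L\delta-\epsilon/2\ge\zeta(\pi)-O(L^3w(\pi))-\epsilon.$$

*Case 2: $m\sigma\ge\delta$.* The algorithm tries some $\tau$ with $\delta\le\tau m\sigma\le2\delta$. For this value, both $\alpha(\pi)$ and $\beta(\pi)$ are at most $\tau m\sigma/8$. We show that $\pi$ is feasible in (3) for some pair $(\lambda,c)$ on the grid.

Let $\lambda_0=\|d_\pi\|_\eta/m$. Summing $d_\pi(z)u_\pi(x)-d_B(z)u_B(x)$ with weights $\eta(z)$ gives
$$\|\lambda_0u_\pi-u_B\|_\infty\le\alpha(\pi)/m\le\tau\sigma/8.$$
Hence $\lambda_0\|u_\pi\|_\infty\in[7\sigma/8,9\sigma/8]$ and $\lambda_0\in[\sigma/(4H),H/m]$. At a state $y$ with $|u_B(y)|=\sigma$,
$$u_B(y)\Big(\frac{d_\pi}{\lambda_0}-d_B\Big)=\big(u_\pi(y)d_\pi-u_B(y)d_B\big)+(u_B-\lambda_0u_\pi)(y)\frac{d_\pi}{\lambda_0}.$$
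Each term on the right has seminorm at most $\alpha(\pi)$. Therefore $\|d_\pi-\lambda_0d_B\|_\eta\le\tau\lambda_0m/4$.

Round $\lambda_0$ down to a grid value $\lambda$, so that $0\le\lambda_0-\lambda\le\tau\lambda_0/10$. Round $\lambda\rho(\pi,P)/H$ toward zero to a grid value $c$. Then
$$\|\lambda u_\pi-u_B\|_\infty\le\tau\sigma/4,\qquad\|d_\pi-\lambda d_B\|_\eta\le0.35\,\tau\lambda_0m\le\tau\lambda m.$$
The entries of (10) are at most $\tau\sigma/2+\tau\sigma/10$ in absolute value. Since $\lambda_0m\le H$, the rows of (11) have seminorm at most $\tau/4+0.35\tau$. So $\pi$ is feasible.

The solution $\pi'$ of this program satisfies $\Delta(\pi',P)\ge\Delta(\pi,P)\ge\zeta(\pi)$. Applying (12) to $\pi'$ gives
$$\hat\zeta\ge\zeta(\pi)-1184HL^2\delta\ge\zeta(\pi)-O(HL^4w(\pi))-\epsilon.\qquad∎$$

## C Proofs of Theorems 8 and 9

Both reductions use the same frame. There is a set $\Lambda$ of *label* states in the penultimate stage. Each moves to a winning state with reward $1$ or to a losing state with reward $0$. Nature chooses each winning probability freely in $[0,1]$.

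At the initial state, the baseline takes an action that leads to a uniformly random label. A second action, *go*, earns $g$ and enters a gadget that also ends at a label. All other rewards are zero, and known deterministic steps pad short paths. Let $s$ denote the gadget's uncertain probabilities, $\mu_s$ the label distribution conditional on *go*, and $U$ the uniform distribution on $\Lambda$. Minimizing over the winning probabilities gives
$$\zeta(\pi)=\Pr(\textit{go})\Big(g-\tfrac12\max_s\|\mu_s-U\|_1\Big).$$

If a Markov policy achieves $\mu_s=U$ for all $s$, then playing it with *go* gives $\zeta=g$ and $w=0$. Every $(C,g/2)$-approximate solution then has $\hat\zeta>0$. Conversely, $\hat\zeta>0$ implies that the returned policy satisfies
$$\|\mu_s-U\|_1\le2g\quad\text{for all }s.\tag{13}$$
It suffices to construct such a Markov policy on yes-instances, and to show that (13) forces a yes-instance.

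**Proof of Theorem 8.** We reduce from three-dimensional matching, with $N$ triples in $A\times A'\times A''$ and $k$ elements in each set. We may assume that each $a\in A$ is in a triple. Let $\Lambda=A'\cup A''$ and $g=1/(13k^2N)$. To *output* a triple $v$ means to move to one of its two labels uniformly. Call this distribution $y_v$.

After *go*, the process moves to $x_a$ for a uniform $a\in A$. There the policy picks a triple $v\ni a$. With an uncertain probability $s_v\in[0,1]$, it moves to a state that outputs $v$. Otherwise it moves to $x'_a$, where it again picks a triple containing $a$ and outputs it. There are five stages.

Given a perfect matching, picking its triple at both $x_a$ and $x'_a$ gives $\mu_s=U$ for all $s$.

Conversely, let a Markov policy satisfy (13). Let $\bar y_a$ be its label distribution from $x'_a$, which cannot depend on the first pick. Let $v_a$ be its most likely pick at $x_a$, which has probability at least $1/N$. Comparing $s=0$ with $s=\delta_{v_a}$ gives $\|y_{v_a}-\bar y_a\|_1\le4gkN$. Since $\mu_0=\frac1k\sum_a\bar y_a$,
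$$\Big\|\frac1k\sum_ay_{v_a}-U\Big\|_1\le4gkN+2g<\frac1{2k}.$$
The entries of both distributions are multiples of $1/(2k)$, so the two are equal. The triples $v_a$ form a perfect matching. ∎

**Proof of Theorem 9.** In Multicolored Clique, a graph has $N$ vertices partitioned into independent sets $V_1,\dots,V_k$, and we seek a clique with one vertex in each. The problem is NP-hard, and under ETH it has no $f(k)N^{o(k)}$ algorithm (Cygan et al., 2015, Chapter 14). Assume $k\ge3$. By repeatedly deleting vertices, assume also that every vertex has a neighbor in every other part.

Let $\Lambda$ be the edge set and $g=1/(4|\Lambda|Nk^2)$. An edge *conflicts* with $v\in V_i$ if it has an endpoint in $V_i\setminus\{v\}$.

After *go*, with probability $1-1/|\Lambda|$ the policy chooses any label freely. Otherwise it plays $k$ rounds. In round $i$ it picks $v\in V_i$. With an uncertain probability $s_v\in[0,1]$ it is sent to the *test of $v$*, and otherwise it continues. After round $k$ it reaches the *final test*. Every test draws a uniform pair of distinct parts, and the policy chooses an edge between them as the label. In the test of $v$, edges that conflict with $v$ are unavailable. The instance has polynomial size and $H=k+O(1)$.

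Given a clique, pick its vertices and answer every test with its edges. The label distribution $y$ of the rounds is then independent of $s$. Playing $(\mathbf1-y)/(|\Lambda|-1)$ in the free branch gives $\mu_s=U$. This policy is Markov.

Conversely, let any history-dependent policy satisfy (13). The free branch does not depend on $s$. Conditional on playing the rounds, the label distributions for any two values of $s$ therefore differ by at most $2g|\Lambda|$ in total variation.

Compare $s=0$ with $s=\delta_v$. Runs that do not pick $v$ have the same probabilities in both models. Under $s=\delta_v$, runs that pick $v$ never end in a label that conflicts with $v$. Under $s=0$, and conditional on playing the rounds, we thus have
$$\Pr(v\text{ is picked and the label conflicts with }v)\le2g|\Lambda|.$$
By a union bound, the label conflicts with some picked vertex with probability at most $1/(2k^2)$.

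If the graph has no multicolored clique, two picked vertices are always nonadjacent. The final test draws their parts with probability greater than $1/k^2$, and then every available edge conflicts with one of them. This is a contradiction. ∎

## D Proofs of Lemma 10 and Theorem 11

We use Grothendieck's inequality with the bound $K_G<1.79$ of Krivine (1979). For every real matrix $A$ and all vectors $a_i,v_j$ in a Euclidean unit ball,
$$\sum_{i,j}A_{ij}\langle a_i,v_j\rangle\le K_G\max_{\theta_j=\pm1}\sum_i\Big|\sum_jA_{ij}\theta_j\Big|.$$

**Proof of Lemma 10.** We may assume that the dimension is at least two. Fix a unit vector $a$. Define matrices with two columns by
$$Y_j=ap_j\quad(j\in\mathcal I_1),\qquad Y_j=\sum_{i\in\mathcal I_{l-1}}\Theta_iY_iM_{ij}\quad(j\in\mathcal I_l,\ l\ge2).$$
Then $\phi(\Theta)a=\sum_{j\in\mathcal I_k}\Theta_jY_jq_j$.

For vectors $b_j\in\mathbb R^2$ indexed by $\mathcal I_l$, let $\phi_{l,b}$ be the form on the first $l$ sets with $b$ in place of $q$. It suffices to prove, for all $l$ and $b$, that
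$$\sum_{j\in\mathcal I_l}\|Y_jb_j\|\le3^{l-1}\max_{\|\theta\|_\infty\le1}|\phi_{l,b}(\theta)|.$$

For $l=1$, both sides equal $\sum_j|p_jb_j|$.

For $l\ge2$, choose unit vectors $v_j$ with $\langle v_j,Y_jb_j\rangle=\|Y_jb_j\|$. For $i\in\mathcal I_{l-1}$, write $Y_i=a_{i1}y_{i1}+a_{i2}y_{i2}$, where $a_{i1},a_{i2}$ are orthonormal and $y_{i1},y_{i2}$ are row vectors. By Grothendieck's inequality, there are signs $\theta_j$ such that, with $b'_i=\sum_jM_{ij}b_j\theta_j$,
$$\sum_j\|Y_jb_j\|=\sum_{(i,s),j}(y_{is}M_{ij}b_j)\langle\Theta_ia_{is},v_j\rangle\le K_G\sum_{i,s}|y_{is}b'_i|\le\sqrt2K_G\sum_i\|Y_ib'_i\|.$$
We have $\sqrt2K_G<3$. The form $\phi_{l-1,b'}$ is $\phi_{l,b}$ with its last block of variables fixed to these signs. The induction hypothesis completes the proof. ∎

**Proof of Theorem 11.**

*Coefficients of a Markov policy.* Let $\pi\in\Pi_R$. Here set $G_\pi=(I-\pi\widehat P)^{-1}\pi$ and $d_\pi=p_0^\top G_\pi$, where the last-stage rows of $\widehat P$ are zero. For $E=\sum_i\theta_iF_i$, the finite expansion
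$$\rho(\pi,\widehat P+E)=p_0^\top(G_\pi+G_\pi EG_\pi+G_\pi EG_\pi EG_\pi+\cdots)\,r$$
shows that every nonempty word has $c_\omega(\pi)=p_{i_1}M_{i_1i_2}\cdots M_{i_{k-1}i_k}q_{i_k}$, where
$$p_i=(d_\pi(z_i),-d_B(z_i)),\quad M_{ij}=\operatorname{diag}(g_i^\top G_\pi\delta_{z_j},\ g_i^\top G_B\delta_{z_j}),\quad q_i=(g_i^\top G_\pi r,\ g_i^\top G_Br)^\top.$$
For a nonempty set $S$ of stages, let $f_S$ be the part of $f_\pi$ whose words use exactly those stages. Then Lemma 10 applies to $f_S$.

*Approximation guarantee.* Let $\ell=\Delta(\pi,\widehat P)-\zeta(\pi)$, so that $0\le\ell\le w(\pi)$. Fix $\theta$ with $\|\theta\|_\infty\le1/\kappa$. Multiply all variables of stage $h$ by an independent uniform sign $s_h$, for each $h$. The resulting model is in $\Xi$, so $f_\pi-\zeta(\pi)$ becomes a nonnegative random variable with mean $\ell$. The expectation of its product with $\prod_{h\in S}s_h$ is $f_S(\theta)$. Hence $|f_S(\theta)|\le\ell$.

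By homogeneity and Lemma 10, $\|f_S(\Theta)\|_{\rm op}\le(3\kappa t)^{|S|}\ell$ whenever all $\|\Theta_i\|_{\rm op}\le t$. Summing over $S$ gives
$$\underline\zeta_t(\pi)\ge\Delta(\pi,\widehat P)-\big((1+3\kappa t)^H-1\big)\ell.$$

For $t=1$ this proves part 1, since $\Xi\subseteq\mathcal B(1)$. For $t=1/(5\kappa H)$ we have $(1+3\kappa t)^H\le\exp(3/5)<2$, so $\underline\zeta_t(\pi)\ge\zeta(\pi)$. Since $\widehat P+t(\Xi-\widehat P)\subseteq\mathcal B(t)$, this proves part 2 and the inequality in part 3.

*Computation.* By rescaling the $F_i$, take $t=1$. We use the elementary fact that $O=\Theta Y$ for some contraction $\Theta$ if and only if $O^\top O\preceq Y^\top Y$.

For a Markov policy, introduce a unit vector $a$ and a two-column matrix $O_j$ for each $j\in\mathcal I$. Put $Y_j=ap_j+\sum_iO_iM_{ij}$, where the sum is over earlier stages. Then $\underline\zeta_1(\pi)$ is the minimum of $c_\emptyset+\sum_j\langle a,O_jq_j\rangle$ subject to $O_j^\top O_j\preceq Y_j^\top Y_j$ for all $j$. This is a semidefinite program in the Gram matrix of $2|\mathcal I|+1$ vectors, which completes part 3.

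For a general policy, introduce a vector $y_\omega$ for each of the $n^{O(H)}$ words, with Gram matrix $\Gamma\succeq0$. Require $\Gamma_{\emptyset,\emptyset}\le1$ and, for each $i$,
$$(\Gamma_{\omega i,\omega'i})_{\omega,\omega'}\preceq(\Gamma_{\omega,\omega'})_{\omega,\omega'},$$
where $\omega,\omega'$ range over the words using only stages before that of $i$. These constraints say that $y_{\omega i}=\Theta_iy_\omega$ for contractions $\Theta_i$. Therefore
$$\underline\zeta_1(\pi)=c_\emptyset(\pi)+\min_\Gamma\sum_{\omega\ne\emptyset}c_\omega(\pi)\Gamma_{\emptyset,\omega}.$$
Allowing $\|y_\emptyset\|<1$ changes nothing, because the minimum is nonpositive and the objective is homogeneous.

The feasible $\Gamma$ have entries in $[-1,1]$. They contain a ball of radius $2^{-H-3}$ around the diagonal matrix with entries $2^{-|\omega|-1}$. The ellipsoid method (Grötschel et al., 1988) thus evaluates $\underline\zeta_1(\pi)$ in time polynomial in the number of words, the input length and the number of bits of precision.

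Finally, represent $\pi$ in sequence form (von Stengel, 1996). There is one variable for each history $(x_1,a_1,\dots,x_h,a_h)$, equal to the product of its action probabilities. These variables range over a polytope with an explicit description of size $n^{O(H)}$, and every $c_\omega$ is affine in them. Hence $\underline\zeta_1$ is concave on this polytope. A second application of the ellipsoid method maximizes it to accuracy $\epsilon$ in the stated time. ∎
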